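\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\renewcommand{\Pr}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\st}{\leq_{\rm st}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Enforcing Any Ergodic Traffic Model on Stationary Slotted Flows with a Finite-Window Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A delay distribution computed from stochastic source models is a guarantee only if the network can hold each source to its model. Known regulators enforce a burstiness or bandwidth descriptor. We show that the model itself can be enforced. In slotted time, for every integer-valued stationary ergodic model with finite positive mean and every $\eps>0$, we construct a randomized policer that examines a finite window of its input and discards at most a fraction $\eps$ of traffic that follows the model. For every stationary input, the output counts over all intervals ending at a given time are jointly stochastically dominated by those of the model. Hence independent stationary sources that share a path, honest or not, see backlogs and end-to-end delays stochastically no larger than those computed from their models. No nonergodic model can be enforced in this sense. For irreducible aperiodic finite-state Markov models of positive entropy, the shortest possible window is $\exp(\eps^{-1+o(1)})$. For these models, a weaker domination that still gives the backlog and delay guarantees needs only a window polynomial in $1/\eps$.
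\end{abstract}

\begin{IEEEkeywords}
Stochastic network calculus, traffic policing, stochastic order, statistical multiplexing, end-to-end delay.
\end{IEEEkeywords}

\section{Introduction}

A network that offers probabilistic delay guarantees must predict the delays that a set of flows will cause, and it must prevent the admitted flows from invalidating the prediction. These two tasks have favored different descriptions of traffic. Prediction is most accurate with a full stochastic model, such as a Poisson or Markov-modulated source. Enforcement has relied on a few parameters that a device can check, above all the $(\sigma,\rho)$ parameters of Cruz~\cite{Cruz}. The network must then provide for the worst flow that has those parameters.

Kordi Boroujeny and Mark~\cite{KM} pointed out that stochastic network calculus lacked a regulator, and they designed one for generalized Stochastically Bounded Burstiness (gSBB). It limits the fraction of time that a virtual queue of one fixed rate spends above each level in a finite range. This contract still says much less than a source model. For example, a flow that transmits constantly at the rate of the virtual queue creates essentially no workload, however far that rate is above the mean of the declared model.

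In this paper, we ask how much of a stochastic model can be enforced. We work in slotted time with integer-valued stationary flows and models of finite positive mean, and we obtain three results.
\begin{enumerate}
\item For every model there is a randomized finite-window regulator whose output is stochastically dominated by the model for \emph{every} stationary input (Theorem~\ref{thm:safe}). The domination holds jointly over all time scales and has no error term. For independent sources, the backlog and delay distributions of a shared path, as computed from the models, become upper bounds for any number of flows and any violation probability.
\item Enforcement is possible with arbitrarily small loss of honest traffic \emph{if and only if the model is ergodic} (Theorem~\ref{thm:main}). Heavy tails and long-range dependence are allowed.
\item For irreducible aperiodic finite-state Markov models of positive entropy, loss $\eps$ requires a window of length $\exp(\eps^{-1+o(1)})$. A polynomial window suffices for the backlog and delay guarantees, and for the standard traffic envelopes of stochastic network calculus (Theorem~\ref{thm:window}).
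\end{enumerate}
To our knowledge, no earlier regulator both gives such domination and passes nearly all honest traffic, even for a Bernoulli model.

Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:conform} defines conformance to a model and derives its consequences for delay. Section~\ref{sec:regulator} presents the regulator and the characterization of enforceable models. Section~\ref{sec:window} treats the length of the window, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Background on Traffic Regulation}
\label{sec:background}

\subsection{Deterministic Regulation}

A \emph{flow} is a sequence $x=(x_t)_{t\in\mathbb Z}$ with values in $\N=\{0,1,\ldots\}$, where $x_t$ is the number of traffic units in slot $t$. For an interval $I$ of slots, let $x(I)=\sum_{t\in I}x_t$. The traffic in the last $j$ slots is
\begin{equation}
A_t(j;x)=x_{t-j+1}+\cdots+x_t ,
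\end{equation}
and the virtual workload at service rate $r$ is
\begin{equation}
W_r(t;x)=\sup_{j\geq0}\,[A_t(j;x)-rj].
\end{equation}
A $(\sigma,\rho)$ regulator ensures that its output satisfies $x(I)\leq\sigma+\rho|I|$ for all $I$~\cite{Cruz}. A general theory of deterministic regulators is given in~\cite{LeBoudec}. Probabilistic guarantees follow if the regulated flows are independent and stationary~\cite{EMW}. We make the same two assumptions about the sources.

\subsection{Stochastic Bounds and Their Enforcement}

A gSBB bound restricts the tail of $W_r$~\cite{Jiang}. Other bounds restrict the tail of $A_t(j;\cdot)$~\cite{Kurose,YS,SS} or its moment generating function at positive arguments~\cite{Chang94}. We call all of these \emph{envelopes}. Stochastic network calculus turns envelopes into end-to-end delay bounds~\cite{FR}. The comparison of real traffic with a nominal model in a stochastic order appears in~\cite{Kurose} and in the ``better than Poisson'' approach~\cite{BPR}.

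The difficulty of policing even the mean rate of a bursty source was documented in~\cite{Rathgeb}, and policing in relation to effective bandwidths was studied in~\cite{dVW,Kesidis}. The closest work to ours is~\cite{KM}. From it we take the idea of counting overshoots of the output and releasing traffic only when the counts will stay within budget.

\section{Conformance to a Traffic Model}
\label{sec:conform}

\subsection{Histories}

The \emph{history} of $x$ at time $t$ is $H_tx=(A_t(j;x))_{j\geq1}$, and $H^k_tx\in\N^k$ consists of its first $k$ coordinates. Vectors are ordered coordinatewise. A set $E$ is an \emph{up-set} if $a\in E$ and $a'\geq a$ imply $a'\in E$. Every curve $g$ with values in $[-\infty,\infty]$ defines an up-set
\begin{equation}
E_g=\{a:\ a(j)>g(j)\text{ for some }j\geq1\},
\end{equation}
which we call a \emph{crossing set}. A \emph{model} is a stationary random flow $M$ whose mean $m=\E M_0$ lies in $(0,\infty)$.

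\begin{definition}
A stationary flow $X$ \emph{conforms} to $M$ if
\begin{equation}
\Pr\{H_0X\in E\}\leq\Pr\{H_0M\in E\}
\label{eq:conform}
\end{equation}
for every measurable up-set $E$. It \emph{weakly conforms} to $M$ if \eqref{eq:conform} holds for every crossing set.
\end{definition}

A gSBB contract is of the form \eqref{eq:conform} for straight lines $g$ of a single slope. Writing $\st$ for the usual stochastic order, weak conformance gives
\begin{equation}
A_t(j;X)\st A_t(j;M),\quad W_r(t;X)\st W_r(t;M)
\label{eq:envelopes}
\end{equation}
for all $j$ and $r$. Thus $X$ has every envelope of $M$ with unchanged parameters. Any network calculus bound that assumes only envelopes, stationarity and independence of the sources remains valid when independent models are replaced by independent weakly conforming flows.

\subsection{Backlog and End-to-End Delay}

Conformance also preserves exact queueing results. For flows $x^1,\ldots,x^n$ and a function $S:\N^n\to(-\infty,\infty]$, let
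\begin{equation}
\Phi(x^1,\ldots,x^n)=\sup_{\mathbf j\in\N^n}\Big[\sum_{i=1}^nA_t(j_i;x^i)-S(\mathbf j)\Big].
\label{eq:Phi}
\end{equation}

\begin{proposition}
\label{prop:network}
Let the stationary flows $X^1,\ldots,X^n$, the models $M^1,\ldots,M^n$ and the random function $S$ be mutually independent. If each $X^i$ weakly conforms to $M^i$, then
\[
\Phi(X^1,\ldots,X^n)\st\Phi(M^1,\ldots,M^n).
\]
If each $X^i$ conforms to $M^i$, the same holds for every measurable function of $S$ and the $n$ histories at time $t$ that is nondecreasing in each history.
\end{proposition}

Suppose that the flows share a path of work-conserving first-come first-served (FCFS) links, whose capacities may be random but are independent of the flows. The cumulative departures by time $t$ are $\inf_{s\leq t}[A(s)+C(s,t)]$, where $A$ is the cumulative aggregate input and $C\geq0$ is the min-plus convolution of the cumulative link capacities~\cite{Chang00}. Take $S=\infty$ off the diagonal. With $S(j,\ldots,j)=C(t-j,t)$, the quantity $\Phi$ is the backlog of the path. With $S(j,\ldots,j)=C(t-j,t+d)$, the end-to-end virtual delay at time $t$ exceeds $d$ exactly when $\Phi>0$. Both distributions are therefore dominated under weak conformance. So is the total backlog of a sink tree, which takes the form \eqref{eq:Phi} when the departure formula is applied at each node in turn.

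Under full conformance we may also multiply the indicator of a delay violation by $A_t(1;x^i)$. Hence the mean traffic per slot that an individual flow sends during violations is bounded by its value under the models.

As an example, let $n$ Bernoulli models of mean $\lambda/n$, with $\lambda<1$, share a link that serves one unit per slot. Independent weakly conforming flows then have mean backlog at most the classical value $\lambda^2(1-1/n)/(2(1-\lambda))$. Adding the $n$ workloads $W_{1/n}$, as the gSBB superposition rule does, gives a mean of order $n$.

\subsection{Policers}

\begin{definition}
A \emph{policer with window $\Lambda$} has a private stationary random process, its \emph{tape}, which is independent of the input $X$. Its output $Y_t\in\{0,\ldots,X_t\}$ is a fixed measurable function of $X_{t-\Lambda+1},\ldots,X_t$ and of the tape shifted by $t$. It \emph{(weakly) enforces} $M$ if $Y$ (weakly) conforms to $M$ for every stationary input. Its \emph{loss} on $X$ is $\E[X_0-Y_0]/m$.
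\end{definition}

The input need not be ergodic or have a finite mean, and it may be designed with knowledge of the policing rule. Independent stationary sources policed with independent tapes have independent outputs, so Proposition~\ref{prop:network} applies to them. Some assumption on the joint behavior of the sources is needed. If all of them send the same realization of $M$, then per-flow policers with small loss pass almost all of the synchronized traffic.

\section{Reference-Flow Regulator}
\label{sec:regulator}

\subsection{Operational Principles}

Condition \eqref{eq:conform} involves intervals much longer than the window, and events much too rare to be measured within it. It also requires the output to have long lulls at least as often as the model does. Estimating probabilities from the input is therefore not enough.

Instead, the regulator simulates a private copy $R$ of the model, called the \emph{reference flow}. It divides time into frames. Within each frame, it keeps the output histories below the reference histories \emph{up to a permutation of the slots}. Short time scales are controlled by overshoot counts, with budgets read from $R$. Long time scales are controlled by a $(\sigma,\rho)$ constraint with $\rho$ slightly \emph{below} $m$. When $R$ has a lull that this constraint does not cover, the regulator shuts off its output.

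\subsection{Open Slots and Overshoot Counts}

The parameters are $\alpha\in(0,1/4]$ and integers $k\geq1$ and $\Lambda\geq k/\alpha$. Set
\begin{equation}
\rho=(1-\alpha/2)m,\qquad \sigma=\alpha mk/4 .
\label{eq:params}
\end{equation}
The tape has three independent parts: the flow $R$, i.i.d.\ Bernoulli variables $\xi_t$ of mean $\alpha$, and a partition of $\mathbb Z$ into \emph{frames} of $\Lambda$ consecutive slots with a uniformly random phase. The last $\lceil\alpha\Lambda\rceil$ slots of a frame $F$ form its \emph{tail}, and the remaining slots form the set $F_0$. The tail has at least $k$ and at most $2\alpha\Lambda$ slots.

\begin{definition}
Slot $t$ is \emph{good} if
\begin{equation}
A_t(j;R)\geq\sigma+\rho j\quad\text{for all }j>k,
\label{eq:good}
\end{equation}
and \emph{bad} otherwise. Slot $t$ is \emph{open} if it is not in a tail, $\xi_t=0$, and the slots $t,\ldots,t+k$ are all good.
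\end{definition}

These properties depend only on the tape. They are known for a whole frame once $R$ has been simulated $k$ slots past the end of the frame.

An up-set of $\N^k$ is \emph{proper} if it does not contain the zero vector. A \emph{rounding} is a nondecreasing map $q:\N^k\to\N^k$ with $q(a)\geq a$ and $q(0)=0$. It is the identity everywhere except in the proof of Theorem~\ref{thm:window}(b). Let $G$ be the set of good slots of a frame $F$. For a flow $y$ that vanishes outside $F$ and a proper up-set $U$, the \emph{overshoot count} and its \emph{budget} are
\begin{align}
N_y(U)&=\#\{t\in G:\ q(H^k_ty)\in U\},\\
N^*(U)&=\#\{t\in G:\ H^k_tR\in U\}.
\end{align}

\subsection{Canonical Regulator}

Given a family $\cU$ of proper up-sets, the regulator maintains two conditions on its output $y$ within each frame:
\begin{align}
y(I)&\leq\sigma+\rho|I| &&\text{for every interval }I,\label{eq:bucket}\\
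N_y(U)&\leq N^*(U)&&\text{for every }U\in\cU.\label{eq:count}
\end{align}
The zero flow satisfies both, and Algorithm~\ref{alg:reg} preserves them. The algorithm is a policer with window $\Lambda$. It passes or discards the content of a slot as a whole.

\begin{algorithm}[t]
\caption{Reference-flow regulator, one frame $F$}
\label{alg:reg}
\begin{algorithmic}[1]
\State Read the open slots and the budgets from the tape
\State $y\gets0$
\For{each slot $t\in F$, in order}
\State $y'\gets y$; $y'_t\gets X_t$ \Comment{$y'$ is zero after $t$}
\If{$t$ is open and $y'$ satisfies \eqref{eq:bucket} and \eqref{eq:count}}
\State $y\gets y'$
\EndIf
\State Output $Y_t=y_t$
\EndFor
\end{algorithmic}
\end{algorithm}

In the \emph{full regulator}, $\cU$ consists of all proper up-sets. Condition \eqref{eq:count} is then equivalent to the existence of a perfect matching in a bipartite graph with at most $2\Lambda$ vertices (Appendix~\ref{app:safe}). In the \emph{reduced regulator}, $q$ is the identity and $\cU$ consists of the sets
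\[
U_g=\{a\in\N^k:\ a(j)>g(j)\text{ for some }j\leq k\},\quad g\geq0 .
\]

\begin{theorem}
\label{thm:safe}
Fix any model $M$ and any parameters as above. The following hold for every input sequence, every realization of the tape and every frame $F$.
\begin{enumerate}
\item[(a)] For the full regulator, there is a permutation $\pi$ of $F$ such that $H_tY\leq H_{\pi(t)}R$ for all $t\in F$.
\item[(b)] For the reduced regulator and every crossing set $E$,
\begin{equation}
\#\{t\in F:H_tY\in E\}\leq\#\{t\in F:H_tR\in E\}.
\label{eq:framecount}
\end{equation}
\end{enumerate}
Consequently, the full regulator enforces $M$ and the reduced regulator weakly enforces $M$.
\end{theorem}

The proof is in Appendix~\ref{app:safe}. Parts (a) and (b) assume nothing about the input. For ergodic $M$, they bound the long-run overshoot ratios of~\cite{KM} by the probabilities of the model, at every rate and every level. A regulator switched on at time $0$ can block traffic until its first frame boundary. Its output is then at most the stationary output, so the resulting backlog and delay bounds hold from time $0$.

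Our main result is that this protection costs honest sources arbitrarily little.

\begin{theorem}
\label{thm:main}
For a model $M$, the following are equivalent.
\begin{enumerate}
\item[(i)] $M$ is ergodic.
\item[(ii)] For every $\eps>0$, some finite-window policer enforces $M$ and has loss at most $\eps$ on $M$.
\item[(iii)] For every $\eps>0$, some finite-window policer weakly enforces $M$ and has loss at most $\eps$ on $M$.
\end{enumerate}
Moreover, let $M$ be ergodic and $0<\eps<1$. There are $\alpha$ and $k$, depending only on $M$ and $\eps$, with the following property. For every ergodic flow $X$ that conforms to $M$, the full regulator with identity rounding has loss at most $\eps$ on $X$ once $\Lambda$ exceeds a threshold that may depend on $X$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. By the last statement, a source does not have to follow its declared model. It is enough that the source is ergodic and that the model bounds it.

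\subsection{Lossless Implementation}

The policer can be turned into a shaper at the price of an arbitrarily small extra rate. Let $V$ carry one unit every $L$ slots, with an independent uniform phase. Place the input $X$ in an FCFS buffer that is empty at time $0$. Release up to $Y_t+V_t$ units in slot $t\geq1$, where $Y$ is the output that the policer would have produced.

\begin{corollary}
\label{cor:shaper}
If the policer enforces $M$, then for every stationary input and every $t$, the history of the shaper output is stochastically dominated by $H_t(M+V)$. If the policer has loss at most $\eps$ on $X$, then the buffer is nonempty at the end of any given slot with probability at most $Lm\eps$.
\end{corollary}

The proof is at the end of Appendix~\ref{app:main}.

\section{Length of the Window}
\label{sec:window}

Let $\Lambda_{\rm s}(\eps)$ be the shortest window of any policer that enforces $M$ with loss at most $\eps$ on $M$. Define $\Lambda_{\rm w}(\eps)$ in the same way for weak enforcement.

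\begin{theorem}
\label{thm:window}
Let $M$ be a model in which $M_t$ is a function of the state at time $t$ of a stationary, irreducible, aperiodic, finite-state Markov chain. The following bounds hold as $\eps\to0$, with constants that depend on $M$.
\begin{enumerate}
\item[(a)] $\Lambda_{\rm w}(\eps)=O(\eps^{-9}\log^3(1/\eps))$. If $M$ is i.i.d.\ and not constant, then $\Lambda_{\rm w}(\eps)=\Omega(\eps^{-2})$.
\item[(b)] $\log\Lambda_{\rm s}(\eps)=O(\eps^{-1}\log^2(1/\eps))$. If $M$ has positive entropy rate, then $\log\Lambda_{\rm s}(\eps)=\Omega(\eps^{-1})$.
\end{enumerate}
The upper bounds are attained by the reduced and the full regulator, respectively.
\end{theorem}

The proof is in Appendix~\ref{app:window}.

\begin{remark}
The reduced regulator has a polynomial window but exponentially many counters, and we do not know an efficient way to check them all. The difficulty disappears if only the envelopes \eqref{eq:envelopes} are required. The proofs of Theorem~\ref{thm:safe}(b) and of the upper bound in Theorem~\ref{thm:window}(a) apply unchanged to any subfamily of curves. For \eqref{eq:envelopes} it suffices to use straight lines and curves that are finite at a single point. Only $O(k^2)$ lattice points $(j,a(j))$ can occur, and lines split them in $O(k^4)$ ways. Since $k=O(\eps^{-2}\log(1/\eps))$ in that proof, all envelopes of a Markov model can be enforced together with polynomially many counters.
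\end{remark}

\section{Conclusion}
\label{sec:conclusion}

In slotted time, a stationary traffic model of finite positive mean can be enforced with arbitrarily small loss exactly when it is ergodic. For independent stationary sources on a shared path, a network may therefore admit flows as if their models were true, and the computed delay distribution bounds the actual one.

Three limitations remain. The windows are long, and for weak enforcement there is a gap between the exponents $2$ and $9$. The regulator needs randomness and a simulator of the model. Finally, conformance compares histories at one instant. When policed cross traffic joins and leaves a path, we obtain the envelope-based end-to-end bounds, but we do not claim domination of the exact delay distribution.

\appendices

\section{Proof of Proposition~\ref{prop:network}}

Replace $X^i$ by $M^i$ for $i=1,\ldots,n$ in turn. At step $i$, condition on $S$ and on the other $n-1$ flows. Then $\Phi=\sup_{j\geq0}[A_t(j;x^i)+u(j)]$ for a fixed extended-real function $u$. The event $\{\Phi>z\}$ is certain if $u(0)>z$. Otherwise it equals $\{H_tx^i\in E_g\}$ with $g=z-u$. By independence and \eqref{eq:conform}, the replacement does not decrease its probability. For a general nondecreasing function the conditional event is an up-set, and the same argument applies. \hfill$\square$

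\section{Proof of Theorem~\ref{thm:safe}}
\label{app:safe}

The first two lemmas hold for any family $\cU$.

\begin{lemma}
\label{lem:bucket}
The output satisfies $Y(I)\leq\sigma+\rho|I|$ for every interval $I$.
\end{lemma}
\begin{proof}
Shrink $I$ until both of its end slots carry output. If nothing remains, the claim is trivial. If $I$ now meets $n$ frames, it contains $n-1$ complete tails. Applying \eqref{eq:bucket} to each set $I\cap F_0$ gives
\[
Y(I)\leq n\sigma+\rho\,(|I|-(n-1)k).
\]
The claim follows because $\sigma\leq\rho k$.
\end{proof}

\begin{lemma}
\label{lem:bad}
If $t$ is bad, then $H_tY\leq H_tR$.
\end{lemma}
\begin{proof}
Let $I=(t-j,t]$ and assume $Y(I)>0$. Let $z$ be the last slot of $I$ with $Y_z>0$. Since $z$ is open, the slots $z,\ldots,z+k$ are good, so $z+k<t$. The interval $I'=(t-j,z+k]$ has more than $k$ slots and ends at a good slot. By Lemma~\ref{lem:bucket} and \eqref{eq:good},
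\[
Y(I)=Y(I')\leq\sigma+\rho|I'|\leq R(I')\leq R(I).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Let $y$ be the final output of frame $F$. The preceding tail has at least $k$ slots and carries no output, so $H^k_tY=H^k_ty$ for $t\in F$.

(a) Form a bipartite graph on two copies of $G$, joining $t$ to $u$ if $q(H^k_ty)\leq H^k_uR$. For $G'\subseteq G$, let $U$ be the up-set generated by the vectors $q(H^k_ty)$, $t\in G'$. If $U$ is proper, the number of neighbors of $G'$ is
\[
N^*(U)\geq N_y(U)\geq|G'|.
\]
Otherwise every slot of $G$ is a neighbor. Hall's theorem gives a perfect matching $\pi:G\to G$. Conversely, a perfect matching implies \eqref{eq:count}.

For $t\in G$ we now have $H^k_tY\leq H^k_{\pi(t)}R$. For $j>k$, Lemma~\ref{lem:bucket} and \eqref{eq:good} give
\[
A_t(j;Y)\leq\sigma+\rho j\leq A_{\pi(t)}(j;R).
\]
For bad $t$, set $\pi(t)=t$ and use Lemma~\ref{lem:bad}.

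(b) Let $E=E_g$. If $g$ takes a negative value, then $E$ contains every history, so assume $g\geq0$. By Lemma~\ref{lem:bad}, it suffices to compare the counts over good slots. If $g(j)<\sigma+\rho j$ for some $j>k$, then $H_tR\in E$ at every good slot, and we are done. Otherwise, by Lemma~\ref{lem:bucket}, $H_tY\in E$ implies $H^k_ty\in U_g$. Also, $H^k_tR\in U_g$ implies $H_tR\in E$. Hence \eqref{eq:count} for $U_g$ gives the claim.

For the last statement, note that (a) implies \eqref{eq:framecount} for every up-set. Summing \eqref{eq:framecount} over the frames contained in $[1,n]$ gives
\[
\sum_{t=1}^n\mathbf 1\{H_tY\in E\}\leq\sum_{t=1}^n\mathbf 1\{H_tR\in E\}+2\Lambda .
\]
If the input is stationary, so is $Y$. Take expectations, divide by $n$ and let $n\to\infty$ to obtain \eqref{eq:conform} for $Y$.
\end{proof}

The passage from a permutation of time to a comparison of laws is an elementary case of shift-coupling~\cite{Thorisson}.

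\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:shaper}}
\label{app:main}

\subsection{Sources of Loss}

Let the stationary input $X$ conform to $M$, and put $X^\circ_t=(1-\xi_t)X_t$. Every flow $y'$ tested at an open slot satisfies $y'\leq X^\circ$. Call an open slot \emph{refused} if its $y'$ satisfies \eqref{eq:bucket} but violates \eqref{eq:count}. Define
\begin{align*}
\beta&=\Pr\{\text{one of the slots }0,\ldots,k\text{ is bad}\},\\
\gamma&=\Pr\{A_0(j;X^\circ)>\sigma+\rho j\text{ for some }j\},\\
\nu&=\Pr\{\text{slot }0\text{ is refused}\}.
\end{align*}
If $y'$ violates \eqref{eq:bucket} at slot $t$, it does so on an interval that ends at $t$, because $y$ satisfies \eqref{eq:bucket} and $y'$ vanishes after $t$. So slot $0$ is open and violates \eqref{eq:bucket} with probability at most $\gamma$. The event that slot $0$ is in a tail or has $\xi_0=1$ is independent of $X$ and has probability at most $3\alpha$. Since $X_0\st M_0$, for every $K>0$ we obtain
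\begin{equation}
\E[X_0-Y_0]\leq3\alpha m+K(\beta+\gamma+\nu)+\E(M_0-K)^+ .
\label{eq:loss}
\end{equation}

\begin{lemma}
\label{lem:long}
Let $M$ be ergodic and fix $\alpha$. As $k\to\infty$, we have $\beta\to0$, and $\gamma\to0$ uniformly over conforming inputs.
\end{lemma}
\begin{proof}
Define $\Sigma(n)$, $n\in\mathbb Z$, by $\Sigma(0)=0$ and $\Sigma(n)-\Sigma(n-1)=R_n$. By the ergodic theorem in both time directions,
\[
\delta_k:=\sup_n\frac{|\Sigma(n)-mn|}{\max(|n|,k)}\to0\quad\text{a.s.}
\]
For $0\leq t\leq k<j$, we have $A_t(j;R)\geq(m-2\delta_k)j$, whereas $\sigma+\rho j\leq(1-\alpha/4)mj$. Thus $\beta\leq\Pr\{\delta_k>\alpha m/8\}\to0$.

Next let $\delta=\alpha m/6$, so that $\rho=(1-\alpha)m+3\delta$. For any $K'>0$,
\[
X^\circ_t\leq(1-\alpha)X_t+(\alpha-\xi_t)\min(X_t,K')+(X_t-K')^+ .
\]
Hence the event defining $\gamma$ implies that for some $j$, with sums over $-j<t\leq0$, one of the following holds:
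\begin{align*}
(1-\alpha)\,[A_0(j;X)-mj]&>\delta j+\sigma/2,\\
\textstyle\sum(\alpha-\xi_t)\min(X_t,K')&>\delta j+\sigma/2,\\
\textstyle\sum(X_t-K')^+&>\delta j .
\end{align*}
By conformance, the first possibility has at most the probability that it has for $M$. This tends to $0$ by the ergodic theorem, since $\sigma\to\infty$. By Hoeffding's inequality, conditionally on $X$, the second has probability at most
\[
\sum_{j\geq1}\exp\big(-2(\delta j+\sigma/2)^2/(jK'^2)\big),
\]
which also tends to $0$. By the maximal ergodic inequality, the third has probability at most $\E(M_0-K')^+/\delta$. Let $k\to\infty$ and then $K'\to\infty$.
\end{proof}

\subsection{Refused Slots}

Fix a frame $F$ with final output $y$, and let $B$ be its number of bad slots. For a proper up-set $U$, define
\begin{align*}
p(U)&=\Pr\{H^k_0M\in U\},\\
n_X(U)&=\#\{t\in F_0:\ H^k_tX\in U\},\\
n_R(U)&=\#\{t\in F:\ H^k_tR\in U\}.
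\end{align*}
Note that $N^*(U)\geq n_R(U)-B$.

\begin{lemma}
\label{lem:witness}
If slot $t$ is refused because $y'$ violates \eqref{eq:count} for $U$, then $q(H^k_ty')\in U$ and $N^*(U)<N_y(U)+k$.
\end{lemma}
\begin{proof}
Let $y^-$ be the output before slot $t$, continued by zeros. It satisfies \eqref{eq:count}, and $y^-\leq y$. The vectors $H^k_uy'$ and $H^k_uy^-$ can differ only for $t\leq u<t+k$. Hence
\[
N^*(U)<N_{y'}(U)\leq N_{y^-}(U)+k\leq N_y(U)+k,
\]
and $q(H^k_uy')\in U$ for at least one such $u$. Since $y'$ vanishes after $t$, we have $H^k_uy'\leq H^k_ty'$. Therefore $q(H^k_ty')\in U$.
\end{proof}

Let $\cD$ be the finite set of \emph{codewords} $q(a)$, where $a\in\N^k$ is nondecreasing in $j$ and $a(j)\leq\sigma+\rho j$ for all $j$. Put $D=|\cD|$. Let $\zeta\geq0$ be the smallest number such that
\begin{equation}
\begin{aligned}
n_X(U)&\leq|F_0|\,p(U)+\zeta\Lambda,\\
n_R(U)&\geq\Lambda p(U)-\zeta\Lambda
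\end{aligned}
\label{eq:zeta}
\end{equation}
for all of the at most $2^D$ up-sets generated by sets of nonzero codewords. Call slot $t$ \emph{irregular} if $q(H^k_tX^\circ)\not\leq H^k_tX$. With identity rounding no slot is irregular.

The next lemma shows that all refusals in a frame are explained by a single up-set of small probability. It uses the uncrossing of tight sets familiar from matching theory.

\begin{lemma}
\label{lem:refused}
For the full regulator,
\[
\alpha\nu\leq3\E\zeta+\Pr\{0\text{ bad}\}+2\Pr\{0\text{ irregular}\}+2kD/\Lambda .
\]
\end{lemma}
\begin{proof}
The slack $s(U)=N^*(U)-N_y(U)$ is nonnegative on proper up-sets. These sets are closed under union and intersection, so
\begin{align*}
s(U\cup U')&=s(U)+s(U')-s(U\cap U')\\
&\leq s(U)+s(U').
\end{align*}
Call a proper up-set \emph{tight} if its slack is less than $k$. Let $\cT$ be the set of codewords that belong to some tight set, and let $U_*$ be the up-set generated by $\cT$.

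For each element of $\cT$ choose a tight set containing it, and let $U_1$ be the union of the chosen sets. Then $s(U_1)\leq kD$. We have $U_*\subseteq U_1$, and both sets meet $\cD$ exactly in $\cT$. Every vector $q(H^k_ty)$ is a codeword, so $N_y(U_*)=N_y(U_1)$. It follows that
\begin{equation}
s(U_*)\leq kD .
\label{eq:slack}
\end{equation}

Let $J$ be the number of irregular slots in $F$. If $t$ is not irregular, then $q(H^k_ty)\leq q(H^k_tX^\circ)\leq H^k_tX$. Fewer than $k$ slots of the tail have $H^k_ty\neq0$. Hence
\[
N_y(U_*)\leq n_X(U_*)+J+k.
\]
Write $p=p(U_*)$. Combining this bound with \eqref{eq:zeta}, \eqref{eq:slack} and $|F_0|\leq(1-\alpha)\Lambda$ gives
\[
\Lambda p-\zeta\Lambda-B\leq(1-\alpha)\Lambda p+\zeta\Lambda+J+k+kD,
\]
and therefore $\alpha\Lambda p\leq2\zeta\Lambda+B+J+2kD$.

At a refused slot $t$, the vector $q(H^k_ty')$ is a codeword, and it lies in $\cT$ by Lemma~\ref{lem:witness}. So either $t$ is irregular or $H^k_tX\in U_*$. The number of refused slots in $F$ is thus at most
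\begin{align*}
n_X(U_*)+J&\leq\Lambda p+\zeta\Lambda+J\\
&\leq(3\zeta\Lambda+B+2J+2kD)/\alpha .
\end{align*}
Take expectations and divide by $\Lambda$. Because the frame phase is uniform and independent of $(X,R,\xi)$, expected fractions of a frame equal the corresponding probabilities at slot $0$.
\end{proof}

\subsection{Completion of the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M$ be ergodic and set $\alpha=\eps/4$. Choose $K$ with $\E(M_0-K)^+\leq\alpha m/2$. By Lemma~\ref{lem:long}, choose $k$ such that
\[
K(\beta+\gamma+\beta/\alpha)<\alpha m/2
\]
for all conforming inputs. Let $X$ be ergodic and conforming. The family of up-sets in \eqref{eq:zeta} is finite and does not depend on $\Lambda$, and $\Pr\{H^k_0X\in U\}\leq p(U)$ for each of them. The ergodic theorem for $X$ and for $R$ gives $\E\zeta\to0$ as $\Lambda\to\infty$. By Lemma~\ref{lem:refused}, $\limsup_{\Lambda\to\infty}\nu\leq\beta/\alpha$. Then \eqref{eq:loss} gives $\E[X_0-Y_0]\leq4\alpha m=\eps m$ for all large $\Lambda$. This proves the last statement of the theorem. Taking $X$ with the law of $M$ and using Theorem~\ref{thm:safe} proves that (i) implies (ii). Clearly (ii) implies (iii).

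Now assume (iii), and suppose that $M$ is not ergodic. Its law is then a mixture of two distinct stationary laws, those of $M^1$ and $M^2$, with weights $\lambda_1,\lambda_2>0$. A policer with loss at most $\eps$ on $M$ has loss at most $\eps/\lambda_i$ on $M^i$. It therefore changes a given slot of $M^i$ with probability at most $m\eps/\lambda_i$. For $g\in\N^n$, weak enforcement gives
\[
\Pr\{H^n_0M^i\not\leq g\}\leq\Pr\{H^n_0M\not\leq g\}+nm\eps/\lambda_i .
\]
Let $\eps\to0$. The probability on the right is the weighted average of the two probabilities on the left, so all three are equal. Thus $H^n_0M^1$ and $H^n_0M^2$ have the same joint distribution function for every $n$. Hence $M^1$ and $M^2$ have the same law, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shaper}]
The shaper output is at most $Y+V$ in every slot. Conditioning on $V$ shows that $Y+V$ conforms to $M+V$.

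The buffer content satisfies $Q_0=0$ and
\[
Q_t=(Q_{t-1}+X_t-Y_t-V_t)^+.
\]
Call slot $t$ \emph{draining} if $V_t=1$ and $Q_{t-1}>0$. The number of draining slots in $[1,n]$ is at most $\sum_{t=1}^n(X_t-Y_t)$. The content cannot decrease in a slot with $V_t=0$. So if $Q_t>0$, one of the next $L$ slots is draining. It follows that
\[
\sum_{t=1}^n\Pr\{Q_t>0\}\leq L(n+L)m\eps.
\]
Finally, $Q_t$ is the largest sum of the stationary sequence $X-Y-V$ over the last $j$ slots, $0\leq j\leq t$. Hence $\Pr\{Q_t>0\}$ is nondecreasing in $t$. Divide by $n$ and let $n\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:window}}
\label{app:window}

Let $b$ be the largest value of $M_0$. Below, $c$ and $C$ denote positive constants that depend only on the model, and $\alpha$ is sufficiently small.

\subsection{Concentration Bounds}

We use~\cite[Theorem~3.1]{CLLM}. Consider a stationary irreducible aperiodic finite chain whose $1/8$-mixing time in total variation is at most $T$, where $T\geq1$. Let $Z$ be the sum over $n$ steps of a $[0,1]$-valued function of the state with mean $\mu$. There is an absolute constant $c_0$ such that
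\begin{equation}
\Pr\{|Z-\mu n|\geq\delta\mu n\}\leq2c_0\,e^{-\min(\delta,\delta^2)\mu n/(72T)}
\label{eq:mult}
\end{equation}
for all $\delta>0$. Since $\mu\leq1$ and $|Z-\mu n|\leq n$, this implies
\begin{equation}
\Pr\{|Z-\mu n|\geq z\}\leq2c_0\,e^{-z^2/(72Tn)} .
\label{eq:add}
\end{equation}
Let $T$ be such a bound for the chain underlying $M$. It remains valid when $\xi_t$ is appended to the state. The chain of $k$ consecutive states has mixing time at most $T+k$.

For the upper bounds, $X$ has the law of $M$. By \eqref{eq:params},
\begin{align*}
mj-(\sigma+\rho j)&\geq\alpha mj/4 &&(j>k),\\
(\sigma+\rho j)-(1-\alpha)mj&\geq\alpha m(j+k)/4&&(j\geq1).
\end{align*}
Summing \eqref{eq:add} over $j$ bounds both $\Pr\{0\text{ bad}\}$ and $\gamma$ by $C\alpha^{-2}e^{-c\alpha^2k}$. Take $k=\lceil C_1\alpha^{-2}\log(1/\alpha)\rceil$ with $C_1$ large. Then
\begin{equation}
\Pr\{0\text{ bad}\}\leq\alpha^6,\quad\gamma\leq\alpha^6,\quad\beta\leq(k+1)\alpha^6\leq\alpha^3 .
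\label{eq:small}
\end{equation}
By \eqref{eq:loss} with $K=b$, the loss is $O(\alpha+\nu)$. It therefore suffices to achieve $\nu=O(\alpha)$ and to let $\alpha$ be a small constant multiple of $\eps$.

\subsection{Upper Bound in Part (a)}

Use the reduced regulator and set $\eta=\alpha/k$. Let $\kappa(j)$ be the largest integer with $\Pr\{A_0(j;M)\geq\kappa(j)\}\geq\eta$. Then
\begin{equation}
\Pr\{H^k_0X\not\leq\kappa\}\leq k\eta=\alpha .
\label{eq:kappa}
\end{equation}
Suppose that slot $t$ is refused because of $U=U_g$, and that $H^k_tX\leq\kappa$. Lemma~\ref{lem:witness} gives $H^k_tX\in U$, so $g(j)<\kappa(j)$ for some $j$. Hence $p(U)\geq\eta$. Also $N_{y'}(U)\leq n_X(U)+k$, because $y'\leq X$ and $y'$ vanishes in the tail. The frame of $t$ therefore has a set $U\in\cU$ with
\begin{equation}
p(U)\geq\eta\quad\text{and}\quad n_R(U)-n_X(U)<B+k .
\label{eq:fail}
\end{equation}

We bound the probability of \eqref{eq:fail}. The vectors $H^k_tX$ and $H^k_tR$ are nondecreasing and bounded by $bk$. On such vectors, $U_g$ is unchanged if $g(j)$ is replaced by $\lfloor\min\{bk,g(j),\ldots,g(k)\}\rfloor$. So at most $\binom{k+bk}{k}\leq2^{(b+1)k}$ sets need to be considered. Apply \eqref{eq:mult} with $\delta=\alpha/4$, and recall that $\Lambda/2\leq|F_0|\leq(1-\alpha)\Lambda$. Except with probability
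\begin{equation}
C\,2^{(b+1)k}\exp(-c\alpha^2\eta\Lambda/k),
\label{eq:union}
\end{equation}
every such set with $p(U)\geq\eta$ satisfies
\begin{align*}
n_R(U)&\geq(1-\alpha/4)\Lambda p(U),\\
n_X(U)&\leq(1-3\alpha/4)\Lambda p(U).
\end{align*}
Take $\Lambda=\lceil C_2k^3/\alpha^3\rceil$ with $C_2$ large, so that \eqref{eq:union} is $O(\alpha)$. When the two inequalities hold, \eqref{eq:fail} forces
\[
B>\alpha\eta\Lambda/2-k\geq\alpha\eta\Lambda/4.
\]
By Markov's inequality and \eqref{eq:small}, this has probability at most $4k\alpha^4=O(\alpha)$. Together with \eqref{eq:kappa}, we obtain $\nu=O(\alpha)$ with $\Lambda=O(\alpha^{-9}\log^3(1/\alpha))$.

\subsection{Upper Bound in Part (b)}

Let $j_0=\lceil C_3\alpha^{-1}\log(1/\alpha)\rceil$. Put $\Delta_j=1$ for $j<j_0$. For $j\geq j_0$ with $2^i\leq j<2^{i+1}$, put $\Delta_j=\lceil\alpha m2^{i-1}\rceil$. Use the full regulator with the rounding
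\[
q(a)(j)=\Delta_j\lceil a(j)/\Delta_j\rceil .
\]
It leaves the coordinates $j<j_0$ unchanged and raises each other coordinate by at most $\alpha mj/2$. So slot $0$ can be irregular only if $\sum_{-j<t\leq0}\xi_tX_t<\alpha mj/2$ for some $j\geq j_0$. This sum has mean $\alpha mj$. By \eqref{eq:mult} with $\delta=1/2$, for $C_3$ large,
\[
\Pr\{0\text{ irregular}\}\leq\sum_{j\geq j_0}Ce^{-c\alpha j}\leq\alpha^2 .
\]

Next we count the codewords. The coordinates $j<j_0$ allow at most $(\sigma+\rho k+1)^{j_0}$ choices. For $j\geq j_0$ we have $a(j)\leq\sigma+\rho j=O(j)$, since $\sigma=O(j_0)$. On each dyadic range of such $j$, a codeword is therefore nondecreasing and takes values in a fixed set of size $O(1/\alpha)$. It is determined there by the multiplicities of these values, which gives at most $(k+1)^{O(1/\alpha)}$ choices. There are $O(\log k)$ ranges, so
\[
\log D=O(\alpha^{-1}\log^2(1/\alpha)).
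\]

By \eqref{eq:add} and a union bound, $\Pr\{\zeta>z\}\leq C2^De^{-cz^2\Lambda/k}$. Hence $\E\zeta=O(\sqrt{kD/\Lambda})$. With $\Lambda=\lceil kD/\alpha^4\rceil$, every term on the right of Lemma~\ref{lem:refused} is $O(\alpha^2)$. Thus $\nu=O(\alpha)$ and $\log\Lambda=O(\alpha^{-1}\log^2(1/\alpha))$.

\subsection{Lower Bounds}

Consider any policer with window $\Lambda$ that weakly enforces $M$ and has loss at most $\eps$ on $M$. For a word $\omega$ of length $N$, let $X^\omega$ be its periodic repetition with a uniformly random phase. This is a stationary input. Let $Y^\omega$ be its output, and put
\[
\ell(\omega)=\E[X^\omega_0-Y^\omega_0],\qquad d(\omega)=m-\E Y^\omega_0 .
\]
Both are nonnegative, the second by weak enforcement. We draw $\omega$ from the law of $(M_1,\ldots,M_N)$.

\emph{Part (a).} Let $M$ be i.i.d.\ and take $N=\Lambda$. Averaged over $\omega$, the input window has the same law as under $M$, so $\E\ell(\omega)\leq m\eps$. Let $\bar\omega$ be the average of the entries of $\omega$. Since $d(\omega)\geq0$, we have $\ell(\omega)\geq(\bar\omega-m)^+$. The quantity $\sqrt N\,\E(\bar\omega-m)^+$ is positive for every $N$. It has a positive limit, by the central limit theorem and uniform integrability. Hence $m\eps\geq c/\sqrt\Lambda$.

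\emph{Part (b).} Let the policer enforce $M$, and let $h>0$ be the entropy rate of $M$. We use the standard fact that processes close in Hamming distance have close entropies~\cite{Shields}, in the explicit form below.

Take $N=\lceil\Lambda/\eps\rceil$. With probability at least $1-\eps$, the phase places the input window inside one period, and the window then has its law under $M$. For every phase, slot $0$ has mean $m$ when averaged over $\omega$. Hence $\E d(\omega)=\E\ell(\omega)\leq2m\eps$. Fix a word with $\ell(\omega)+d(\omega)\leq4m\eps$, and drop it from the notation.

By Strassen's theorem~\cite{Strassen}, two laws on a finite partially ordered set that are ordered on all up-sets have an ordered coupling. For any $n$ we may thus extend the probability space by a copy $\tilde M$ of the model such that $H^n_0Y\leq H^n_0\tilde M$. For $j\leq n$, the difference $A_0(j;\tilde M)-A_0(j;Y)$ is a nonnegative integer with mean $jd(\omega)$. It is therefore nonzero with probability at most $4m\eps n$. If two consecutive differences vanish, then $\tilde M$ and $Y$ agree in the corresponding slot. For $-n<t\leq0$ this gives
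\[
\Pr\{\tilde M_t\neq X_t\}\leq8m\eps n+4m\eps\leq12m\eps n .
\]

Let $h_2$ be the binary entropy function. Choose $\theta\in(0,1/2)$ with $h_2(\theta)+\theta\log b\leq h/2$, and set $n=\lfloor\theta/(12m\eps)\rfloor$. By Fano's inequality, the conditional entropy of each $\tilde M_t$ given $X_t$ is at most $h/2$. The flow $X$ is determined by its phase, which takes $N$ values. The vector $(\tilde M_{1-n},\ldots,\tilde M_0)$ has entropy at least $nh$. Therefore
\[
nh\leq\log N+nh/2 .
\]
Since $N\leq2\Lambda/\eps$, we conclude that
\[
\log\Lambda\geq nh/2-\log(2/\eps)=\Omega(1/\eps).
\]
This completes the proof of Theorem~\ref{thm:window}. \hfill$\square$

\end{document}
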